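# A Short Convergence Proof for Methods of Feasible Directions

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper concerns the nonlinear programming problem

$$\min\{f(x)\mid x\in C\},\qquad C=\{x\in D\mid g_j(x)\le 0,\ j=1,\dots,m\},\tag{I1}$$

with continuously differentiable functionals on an open set $D\subset R^n$, and its solution by descent methods

$$x^{k+1}=x^k-t_ks^k,\qquad \|s^k\|=1,\qquad k=0,1,\dots.\tag{I2}$$

Rauch [1971] carried the unconstrained convergence theory of Elkin [1968] over to (I1). His main convergence result, Theorem 2.4.10, treats the procedure P1 of Zoutendijk [1960] with minimization along the ray. It asserts that the whole sequence converges to a Kuhn–Tucker point. The principal assumptions are a compact feasible level set, independent active gradients, isolated conditional critical points, and an objective that is constant on no segment. His Theorem 2.6.4 is the companion result for projected-gradient-related directions and four steplength rules, when there is only one conditional critical point. We prove both theorems from first principles, under the proviso explained below.

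Rauch's argument rests on an estimate

$$f(x^k)-f(x^{k+1})\ge\Phi\big(f'(x^k)s^k,\sigma_k,\varepsilon_k\big)\ge 0,\tag{I3}$$

where $\Phi$ is a forcing function of three variables built from several moduli of continuity. For Zoutendijk's method he also needs Gordan's theorem and the continuity of the optimal value of the direction-finding problem.

The shortest earlier route known to us replaces (I3) by the local condition of Polak [1969]. It has three parts:

1. Near a non-stationary point, each step lowers $f$ by a fixed amount.
2. The steps tend to zero (Elkin [1968]; see Ortega and Rheinboldt [1970]).
3. Vanishing steps and isolated limit points force convergence (Ostrowski [1966]; see also Moré and Sorensen [1983]).

Recent analyses of related methods also estimate the decrease; see Larson, Menickelly and Zebiane [2026] and Li and Milz [2026].

Our point is that the second part, if it is proved first, makes the first part unnecessary. Near a non-stationary point a short step can always be prolonged, and a minimizing step cannot. The resulting proof of the main theorem contains no estimate of the decrease of $f$. It also needs no continuity of the optimal value and no theorem of the alternative, since a single comparison direction, obtained by solving linear equations, replaces both.

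Parts 2 and 3 are reproduced in a few lines each and belong to the authors just named. The device of examining the slope where a line search ends is also classical. It appears in Curry [1944] and Wolfe [1969], in Rauch's inequality (2.3.13), and in the slope lemmas presented by Du, Pardalos and Wu [2001]. Our contribution is the arrangement of the argument and what it allows one to omit.

The proviso is as follows. Rauch's rule for $\varepsilon_k$ involves a function $\hat\mu$, and his proofs use without stating it that $\hat\mu(t)\to0$ as $t\to0$. We assume this explicitly. Example 3.3 shows that his theorem is false without it. On the other hand, we do not need his assumptions that $D$ is convex and that $C$ is admissible.

Section 1 fixes the notation, Section 2 proves the prolongation lemma, and Section 3 completes the proof of the main theorem. Section 4, on which that proof does not depend, treats the other directions and steplengths.

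## 1. Preliminaries

Any norm may be used on $R^n$, and derivatives carry the induced norm. Fix $x^0\in C$, and let $L^0$ be the connected component of $\{x\in D\mid f(x)\le f(x^0)\}$ that contains $x^0$. For $x\in C$ and $\delta\ge0$ put $J(x,\delta)=\{j\mid g_j(x)\ge-\delta\}$.

**Standing assumptions.** The functionals $f,g_1,\dots,g_m$ are continuously differentiable on the open set $D$. The set $K=L^0\cap C$ is compact. At each $x\in K$ the derivatives $g_j'(x)$, $j\in J(x,0)$, are linearly independent.

Since segments are connected,

$$\text{a segment in } C \text{ that starts in } K, \text{ and on which } f\le f(x^0), \text{ lies in } K.\tag{1.1}$$

A point $x\in K$ is a *conditional critical point* if $f'(x)=\sum_{j\in J(x,0)}\nu_jg_j'(x)$ for some numbers $\nu_j$. It is a *Kuhn–Tucker point* if, in addition, all $\nu_j\le0$. We denote the sets of these points by $\Omega'$ and $\Omega$, respectively. The functional $f$ is *hemivariate* on $K$ if it is constant on no nondegenerate segment in $K$.

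Let $\mu_0,\dots,\mu_m:[0,\infty)\to[0,\infty)$ be *forcing functions*, meaning that each is bounded away from zero on every interval $[c,\infty)$, $c>0$. Let $S(x,\delta,\sigma)$ be the set of unit vectors $s$ such that $f'(x)s\ge\mu_0(\sigma)$ and, for all $j\in J(x,\delta)$,

$$g_j'(x)s\ge\mu_j(\sigma)\ \text{ if } g_j \text{ is nonlinear},\qquad g_j'(x)s\ge0\ \text{ if } g_j \text{ is affine}.$$

Both of Rauch's direction algorithms have the following form. One is given a number $\bar\varepsilon\in(0,\infty]$, a function $\psi(x,\delta)\in[0,\infty)$ that is nonincreasing in $\delta$, and a nondecreasing function $\hat\mu:[0,\infty)\to[0,\infty)$ with

$$\hat\mu(t)>0\ \text{ for } t>0,\qquad \lim_{t\to0}\hat\mu(t)=\hat\mu(0)=0.\tag{1.2}$$

The process stops at $x$ if $\psi(x,0)=0$. Otherwise one takes

$$\varepsilon=\tfrac12\sup\{e\mid 0\le e\le\bar\varepsilon,\ e\le\hat\mu(\psi(x,e))\},\qquad \sigma=\psi(x,\varepsilon),\qquad s\in S(x,\varepsilon,\sigma).\tag{1.3}$$

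We shall use only the following property of these directions.

**Definition 1.1.** Let $c>0$. A unit vector $s$ is *$c$-safe* at $x\in C$ if $f'(x)s\ge c$ and, for all $j\in J(x,c)$, we have $g_j'(x)s\ge c$ if $g_j$ is nonlinear and $g_j'(x)s\ge0$ if $g_j$ is affine.

**Lemma 1.2.** For each $\delta>0$ there is a $c>0$ such that, whenever $\psi(x,\delta)\ge\delta$, the rule (1.3) gives $\varepsilon,\sigma\ge c$ and every $s\in S(x,\varepsilon,\sigma)$ is $c$-safe at $x$.

*Proof.* By monotonicity, the numbers $e$ in (1.3) form a bounded interval starting at $0$. It contains $e_0=\min\{\delta,\hat\mu(\delta),\bar\varepsilon\}$, and its midpoint is $\varepsilon$. Hence $e_0/2\le\varepsilon\le\hat\mu(\sigma)$. By (1.2), $\sigma$ has a positive lower bound depending only on $\delta$, and therefore so does each $\mu_j(\sigma)$. Let $c$ be the least of these bounds and $e_0/2$. ∎

## 2. Steplength Analysis

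Let $x\in K$ and $\|s\|=1$. Consider the numbers $t\ge0$ for which $[x,x-ts]\subset C$ and $f\le f(x)$ on this segment. By (1.1) these segments lie in $K$, so the numbers form a compact interval. The *minimization rule*, Rauch's (2.3.7), selects any $t$ in this interval that minimizes $f(x-ts)$. By its definition such a step is *downward*:

$$[x,x-ts]\subset K\quad\text{and}\quad f(x)\ge f(y)\ge f(x-ts)\ \text{ for all } y\in[x,x-ts].\tag{2.1}$$

The next lemma shows that a short step in a safe direction can be prolonged.

**Lemma 2.1.** For each $c>0$ there is an $r>0$ with the following property. If $x,y\in K$, $\|x-y\|<r$, and $s$ is $c$-safe at $x$, then $y-us\in K$ and $f(y-us)<f(y)$ for all sufficiently small $u>0$.

*Proof.* By uniform continuity on $K$, choose $r$ so that the values of $f'$, $g_j$ and $g_j'$ at such points $x,y$ differ by less than $c$. Then $f'(y)s>0$, so $f$ decreases from $y$ along $-s$.

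A constraint with $g_j(y)<0$ remains satisfied near $y$. If $g_j(y)=0$, then $j\in J(x,c)$. Thus either $g_j'(y)s>0$, or $g_j$ is affine and $g_j'(y)s\ge0$. In both cases $g_j(y-us)\le0$ for small $u>0$. Now apply (1.1). ∎

## 3. Zoutendijk's Method

For this method $\bar\varepsilon=\infty$, the $\mu_j$ are continuous and strictly increasing with $\mu_j(0)=0$, and

$$\psi(x,\delta)=\sup\big(\{0\}\cup\{\sigma>0\mid S(x,\delta,\sigma)\ne\emptyset\}\big).\tag{3.1}$$

With these choices (1.3) is Rauch's algorithm (2.4.8). That algorithm presupposes that the supremum is finite, which is automatic if $\mu_0$ is unbounded. A positive supremum is attained, because the unit sphere is compact.

If $\psi(x,0)>0$, then $\psi(x,\delta)=\psi(x,0)\ge\delta$ for small $\delta>0$. Lemma 1.2 then gives $\sigma>0$. Thus a direction exists whenever the process does not stop.

**Lemma 3.1.** If $z\in K\setminus\Omega$, there is a $\delta>0$ such that $\psi(x,\delta)\ge\delta$ for all $x\in K$ near $z$.

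*Proof.* Put $A=J(z,0)$. We first find a vector $d$ with

$$f'(z)d>0,\qquad g_j'(z)d>0\quad(j\in A).$$

If $f'(z)$ is not a combination of the $g_j'(z)$, $j\in A$, then all these linear forms are independent, and we may prescribe the value $1$ for each. Otherwise $f'(z)=\sum_{j\in A}\nu_jg_j'(z)$ with some $\nu_i>0$. In that case we prescribe $g_j'(z)d=1$ for $j\ne i$ and take $g_i'(z)d$ large.

Normalize $d$. By continuity there is a $\delta>0$ such that $J(x,\delta)\subset A$ and $d\in S(x,\delta,\delta)$ for all $x\in K$ near $z$. ∎

We can now prove the main theorem.

**Theorem 3.2** (Rauch [1971; Theorem 2.4.10]). Let the standing assumptions and (1.2) hold. Suppose that $f$ is hemivariate on $K$ and that the points of $\Omega$ are isolated. Consider the iteration (I2) with directions given by (1.3) and (3.1), and with steplengths given by the minimization rule. Then the iterates remain in $K$, and they either stop at a point of $\Omega$ or converge to a point of $\Omega$.

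*Proof.* The iterates remain in $K$ by (2.1), and by Lemma 3.1 they can stop only in $\Omega$. Suppose that they do not stop. Then $f(x^k)$ decreases to a finite limit $f^*$.

(i) *The steps tend to zero.* Otherwise, along a subsequence, $x^k\to v$ and $x^{k+1}\to w\ne v$. Passing to the limit in (2.1) gives $[v,w]\subset K$ and $f=f^*$ on $[v,w]$. This contradicts hemivariance.

(ii) *Every limit point lies in $\Omega$.* Suppose that a subsequence converges to $z\notin\Omega$. By Lemmas 3.1 and 1.2, there is a fixed $c>0$ such that $s^k$ is $c$-safe at $x^k$ for all large $k$ in the subsequence. By (i), Lemma 2.1 applies with $x=x^k$ and $y=x^{k+1}$ for some such $k$. That step can therefore be prolonged within $K$ to a smaller value of $f$, contrary to the minimization rule.

(iii) *The sequence converges.* Let $z$ be a limit point. Choose $\rho>0$ so that $z$ is the only point of $\Omega$ in the ball $\|x-z\|\le2\rho$. By (ii), the iterates eventually avoid the compact shell $\rho\le\|x-z\|\le2\rho$. By (i), the steps are eventually too short to cross it. Since the sequence enters the ball $\|x-z\|<\rho$ infinitely often, it eventually stays there. By (ii), $z$ is then its only limit point, so $x^k\to z$. ∎

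The following example shows that the continuity of $\hat\mu$ at $0$ cannot be omitted.

**Example 3.3.** In Euclidean $R^3$ let

$$f(x)=x_1^2+2x_2^2-x_3,\qquad g_1(x)=x_3,\qquad x^0=(2,1,-\tfrac14)^T.$$

Take $\mu_0(t)=t$, $\hat\mu(0)=0$, and $\hat\mu(t)=1$ for $t>0$. The set $C$ is a half-space, $K$ is compact, $f$ is hemivariate, and $\Omega=\Omega'=\{0\}$. Thus all of Rauch's stated hypotheses hold.

At a point with $x_3=-\frac14$ and $(x_1,x_2)\ne0$, we have $\psi(x,\delta)>0$ for all $\delta$. Hence $\varepsilon=\frac12$ and $J(x,\varepsilon)=\{1\}$. The direction maximizes $2x_1s_1+4x_2s_2-s_3$ over unit vectors with $s_3\ge0$, so it is a positive multiple of $(2x_1,4x_2,0)^T$. Minimization along these directions yields

$$x^k=\big(2\cdot3^{-k},\ (-3)^{-k},\ -\tfrac14\big)^T.$$

The limit $(0,0,-\frac14)^T$ is not a conditional critical point.

## 4. Convergence Theorems for Other Directions and Steplengths

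Rauch's *projected-gradient-related* directions, oriented so that $f'(x)s\ge0$, are those that satisfy (1.3) with arbitrary forcing functions $\mu_j$ and with

$$\psi(x,\delta)=\text{the Euclidean distance from } f'(x) \text{ to } \operatorname{span}\{g_j'(x)\mid j\in J(x,\delta)\}.\tag{4.1}$$

This distance is the length of the projected gradient.

**Lemma 4.1.** For the function (4.1), Lemma 3.1 holds with $\Omega'$ in place of $\Omega$.

*Proof.* Let $z\in K\setminus\Omega'$ and $A=J(z,0)$. The distance from $f'(x)$ to $\operatorname{span}\{g_j'(x)\mid j\in A\}$ is positive at $x=z$, and it is continuous there by linear independence. For small $\delta$ and $x$ near $z$ we have $J(x,\delta)\subset A$, so this distance is a lower bound for $\psi(x,\delta)$. ∎

We turn to the steplengths. Fix $\alpha\in[0,1)$ and $\hat\omega\in(0,1]$. For $x\in K$ and a unit vector $s$ with $a=f'(x)s>0$, put

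$$\tau^*=\sup\{t\ge0\mid[x,x-ts]\subset C\},$$

$$\theta=\sup\{t\ge0\mid y\in C\text{ and } f'(y)s>\alpha a\text{ for all } y\in[x,x-ts]\}.$$

By (1.1) and compactness, $\theta$ is finite and $[x,x-\theta s]\subset K$. Moreover, $f$ decreases strictly along this segment. In terms of the relaxed step $t$, the rules of Rauch's Theorems 2.3.4–2.3.7 are as follows.

**(M)** The minimization rule of Section 2.

**(C)** The Curry–Altman rule: $\hat\omega\theta\le t\le\theta$.

**(O)** Ostrowski's rule, for $f'$ Lipschitz continuous on $K$ with constant $\beta>0$:

$$\min\{\tau^*,\hat\omega a/\beta\}\le t\le\min\{\tau^*,(2-\hat\omega)a/\beta\}.$$

**(N)** The one-step Newton rule, for twice continuously differentiable $f$ with $0<f''(x)ss\le\beta$ for all $x\in K$ and unit vectors $s$:

$$\min\{\tau^*,\hat\omega a/b\}\le t\le\min\{\tau^*,(2/\gamma-\hat\omega)a/b\}.$$

Here $b=f''(x)ss$, and $\gamma\ge1$ is the supremum of $f''(x-us)ss/b$ over those $u>0$ for which $f<f(x)$ on $(x,x-us]$. As in Rauch's proof for this rule, the two bounds are understood to be compatible.

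**Lemma 4.2.** For each of the four rules there is a $\kappa>0$, independent of $x$ and $s$, such that $x-ts\in K$ and $t\ge\kappa\min\{\theta,a\}$. The steps of (M) and (C) are downward. Those of (O) and (N) satisfy

$$f(x)-f(x-ts)\ge\tfrac12\hat\omega ta.\tag{4.2}$$

*Proof.* Since $f$ decreases strictly on $[x,x-\theta s]$, the steps of (C) are downward and those of (M) satisfy $t\ge\theta$. This settles these two rules.

For (O) and (N) the lower bound follows from $\tau^*\ge\theta$ and $b\le\beta$. Let $u$ be the supremum of those $v\in[0,t]$ for which $(x,x-vs]\subset C$ and $f<f(x)$ on this segment. Then $[x,x-us]\subset K$. With $B=\beta$ for (O) and $B=\gamma b$ for (N), Taylor's formula and the upper bound on $t$ give

$$f(x)-f(x-us)\ge ua-\tfrac12Bu^2\ge\tfrac12\hat\omega ua.$$

If $u<t$, then $u<\tau^*$. This inequality, or $a>0$ in the case $u=0$, would then allow $u$ to be increased. Hence $u=t$. ∎

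**Theorem 4.3.** Let the standing assumptions and (1.2) hold. Consider the iteration (I2) with directions satisfying (1.3) and with one of the rules (M), (C), (O), (N), under the conditions stated for that rule. Put $Z=\Omega$ for the Zoutendijk directions of Section 3, and $Z=\Omega'$ if $\psi$ is given by (4.1). Then the process can stop only in $Z$. If it does not stop, the following statements hold.

(a) Every limit point of $\{x^k\}$ lies in $Z$. In particular, if $Z=\{x^*\}$, then $x^k\to x^*$.

(b) If the rule is (M) or (C), $f$ is hemivariate on $K$, and the points of $Z$ are isolated, then $\{x^k\}$ converges to a point of $Z$.

*Proof.* By Lemma 4.2 the iterates remain in $K$ and $f(x^k)$ decreases. By Lemma 3.1 or 4.1 the process can stop only in $Z$. Suppose that it does not stop, so that $f(x^k)$ converges.

Assume that a subsequence converges to $z\notin Z$. All limits below are taken along this subsequence. By Lemma 1.2, together with Lemma 3.1 or 4.1, we may suppose that each $s^k$ is $c$-safe at $x^k$ for a fixed $c>0$. We may also suppose that $s^k\to s$. Then $a_k=f'(x^k)s^k\ge c$ and $f'(z)s\ge c$.

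We claim that $t_k\to0$. For (O) and (N) this follows from (4.2). For (M) and (C), failure of the claim would make $f$ constant on a segment $[z,z-ts]$ with $t>0$, as in part (i) of the proof of Theorem 3.2. This is impossible because $f'(z)s>0$.

Lemma 4.2 now gives $\theta_k\to0$, so $y^k=x^k-\theta_ks^k\to z$. For large $k$, Lemma 2.1 shows that the ray remains in $C$ somewhat beyond $y^k$. Furthermore,

$$f'(y^k)s^k-\alpha a_k\to(1-\alpha)f'(z)s>0.$$

Both conditions in the definition of $\theta_k$ thus persist beyond $y^k$, which is a contradiction. Since $K$ is compact, this proves (a).

Statement (b) follows from (a) and parts (i) and (iii) of the proof of Theorem 3.2. ∎

For the choice (4.1), part (a) gives Rauch's Theorem 2.6.4. His wording of that theorem also lists $x^{k+1}\in K$ and (I3) among the hypotheses. If these are granted, nothing else about the steplength is needed. Indeed, along a subsequence converging to $z\notin Z$, Lemmas 4.1 and 1.2 bound all three arguments of $\Phi$ away from zero, while the left side of (I3) tends to zero.

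Like Theorem 2.6.4, our result takes the projected-gradient-related property as a hypothesis. Its verification for particular formulas is a separate computation, found in Section 2.5 of Rauch [1971]. Rosen's original gradient projection method, which has no tolerance $\varepsilon$, is not covered; for that method see Du and Zhang [1989].
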